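\documentclass[12pt,letterpaper]{article}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf An Exponential Barrier for Time-Varying Learning Rates in Discrete-Time Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can a time-varying learning rate track $N$ drifting parameters when no excitation is assumed? We measure performance by the worst-case ratio of total absolute prediction error to total parameter drift, with noise-free outputs. We prove that this ratio is at least $\sqrt{(4^N-1)/3}\ge 2^{N-1}$ for every estimator that corrects its estimate by a gain times the prediction error, if the gain is computed from the regressors or depends continuously on the outputs. This covers gradient algorithms, recursive least squares with forgetting or resetting, and Kalman filters. A gain computed from the regressors attains $2^{O(N)}$, so the best ratio in this class is $2^{\Theta(N)}$. For $N=2$ it is exactly $\sqrt5$. In contrast, a nonlinear predictor attains $\sqrt{\pi N/2}$, and no predictor attains less than $\sqrt N$. The standard form of adaptive law is therefore exponentially far from optimal, however its learning rate is designed.
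\end{abstract}

\section{Introduction}

Most recursive estimators for a regression $y_k=\phi_k^\top\theta_k^*$ take the form
\begin{equation}\label{eq:form}
\theta_{k+1}=\theta_k-g_ke_k,\qquad e_k=\phi_k^\top\theta_k-y_k,
\end{equation}
usually with $g_k=\Gamma_k\phi_k$ for a learning rate matrix $\Gamma_k$ \cite{goodwin}. Much of the work on time-varying parameters is a search for a good rule for $\Gamma_k$. Examples include covariance resetting \cite{goodwin}, variable forgetting factors \cite{fortescue}, variable-direction forgetting \cite{goel}, Kalman filtering \cite{guo}, and the Riccati-type laws of \cite{gaudio,cui}. Cui, Gaudio and Annaswamy \cite{cui} seek an error proportional to the time variation of the parameters. They give one algorithm for drifting parameters under persistent excitation and another for constant parameters without excitation. They leave the remaining case, drifting parameters without excitation, for future work. We treat this case for all such rules at once.

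Without excitation the parameter cannot be recovered, but the output can still be predicted. The natural goal is a total prediction error proportional to the total drift. The classical excitation-free bounds are weaker. They control the sum of \emph{squared} errors by the drift times the size of a known parameter set \cite{middleton,herbster}, so the guaranteed mean error is of the order of the square root of the drift rate.

The closest earlier results come from convex body chasing, introduced by Friedman and Linial \cite{friedman}. Each observation confines the parameter to a hyperplane, and the prediction error of a point that chases these hyperplanes is at most its movement. Antoniadis et al.\ \cite{antoniadis} obtained competitive ratio $2^{O(N)}$ for affine subspaces. Argue, Gupta, Guruganesh and Tang \cite{argue} and Sellke \cite{sellke} obtained $O(\min\{N,\sqrt{N\log K}\})$ for $K$ convex requests, and chasing has since been used in adaptive control \cite{ho,yu}. Christianson \cite{christianson} recently showed that the ratio for general convex bodies is $\Omega(N)$ over unbounded horizons. For a fixed target, Sakaue \cite{sakaue} obtained cumulative absolute error of order $\sqrt N$ in contextual search. These works do not determine what a learning rate of the usual kind can achieve.

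This paper has three main results. Call an estimator \eqref{eq:form} \emph{regular} if its gain is continuous in the outputs at zero output, and call the worst-case ratio of total error to total drift its \emph{amplification}.
\begin{enumerate}
\item Every regular estimator has amplification at least $\sqrt{(4^N-1)/3}$ (Theorem~\ref{th:lower}). The gain may depend on the entire regressor history in any way.
\item A regular estimator with finitely many states has amplification $2^{O(N)}$ (Theorem~\ref{th:upper}).
\item The best amplification over all predictors lies between $\sqrt N$ and $\sqrt{\pi N/2}$ (Theorem~\ref{th:opt}). This improves the horizon-free bound $O(N)$ that follows from chasing.
\end{enumerate}
The first result is the central one. Its mechanism is that the gain along a weakly excited direction must stay bounded away from zero, however weak the excitation. Every error made in the other directions is then copied into that direction and paid for a second time. This happens once for each dimension.

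Sections~\ref{sec:pre} and~\ref{sec:problem} give the preliminaries and the problem. Section~\ref{sec:alg} describes two algorithms. Section~\ref{sec:lower} proves the lower bound, and Sections~\ref{sec:one} and~\ref{sec:two} analyze the algorithms. Section~\ref{sec:plane} solves the planar case exactly, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices. A function is \emph{sublinear} if it is positively homogeneous and subadditive. A sublinear function $p$ with $p(x)\le R\|x\|$ is $R$-Lipschitz. We use the concavity of $A\mapsto\tr A^{1/2}$ on positive semidefinite matrices, and the following case of the minimax theorem.

\begin{lemma}[\cite{sion}]\label{lem:minimax}
Let $\mathcal D$ be a compact convex subset of a Euclidean space. Let $F(d,x)$ be continuous for $d\in\mathcal D$ and $\|x\|=1$, and convex in $d$. Either $\max_xF(d,x)<0$ for some $d$, or there is a probability measure $\mu$ on the unit sphere with $\E_{x\sim\mu}F(d,x)\ge0$ for all $d$.
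\end{lemma}

For $v$ uniform on the unit sphere of $\R^N$, put $\kappa_N=1/\E|v_1|$. If $z$ is a standard Gaussian vector, then $\E|z_1|=\E\|z\|\,\E|v_1|$, so
\begin{equation}\label{eq:kappa}
\kappa_N=\sqrt{\pi/2}\;\E\|z\|\le\sqrt{\pi N/2}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Let $y_k=\phi_k^\top\theta_k^*$ for $k\ge0$, with $\theta_k^*\in\R^N$. We normalize the data so that $\|\phi_k\|=1$, dividing $(\phi_k,y_k)$ by $\|\phi_k\|$ and skipping zero regressors. The lower bounds also apply to estimators that do not normalize, since these can be run on unit regressors. The regressors and parameters are otherwise arbitrary.

A \emph{predictor} computes $\hat y_k$ from $\phi_0,\dots,\phi_k$ and $y_0,\dots,y_{k-1}$. Its error is $e_k=\hat y_k-y_k$. With $\Delta\theta_k^*=\theta_k^*-\theta_{k-1}^*$, the total drift from the initial guess $0$ is
\[
D_K=\|\theta_0^*\|+\sum_{k=1}^K\|\Delta\theta_k^*\|.
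\]

\begin{definition}
The \emph{amplification} of a predictor is the least $R$ such that
\[
\sum_{k=0}^K|e_k|\le R\,D_K
\]
for all $K$, all regressor sequences and all parameter sequences. It is infinite if there is no such $R$.
\end{definition}

\begin{definition}
An estimator is \emph{regular} if $\theta_0=0$, $\hat y_k=\phi_k^\top\theta_k$, and \eqref{eq:form} holds with
\[
g_k=g_k(\phi_0,\dots,\phi_k;\,y_0,\dots,y_k),
\]
where, for fixed regressors, $g_k$ is continuous in $(y_0,\dots,y_k)$ at the origin.
\end{definition}

Every gain that ignores the outputs is regular. This includes both algorithms of \cite{cui}, gradient and projection algorithms, least squares with regressor-driven forgetting or resetting, and Kalman filters. A forgetting factor that varies continuously with the prediction error also gives a regular estimator. We impose no bound on the gain and no continuity in the regressors.

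The parameter error $\tilde\theta_k=\theta_k-\theta_k^*$ of an estimator \eqref{eq:form} satisfies
\begin{equation}\label{eq:err}
\tilde\theta_{k+1}=(I-g_k\phi_k^\top)\tilde\theta_k-\Delta\theta_{k+1}^*,\qquad e_k=\phi_k^\top\tilde\theta_k.
\end{equation}
We seek the smallest amplification among regular estimators and among all predictors.

\section{Tracking without Excitation: The Algorithms}\label{sec:alg}

\subsection{Algorithm 1: A Gain Computed from the Regressors}

For $1\le j\le N$ define the compact convex set
\[
\cA_j=\{A=A^\top:\ 0\preceq A\preceq I,\ \tr A^{1/2}\ge j-\tfrac12\},
\]
and let $\cA=\cA_1\times\dots\times\cA_N$. Each $A=(A_1,\dots,A_N)\in\cA$ defines a seminorm
\[
V_A(x)=\sum_{j=1}^N2^{-j}\|A_jx\|\le\|x\|.
\]
Put $c=2^{-50N}$ and $A^{(0)}=(I,\dots,I)$. On receiving $\phi_k$, the algorithm chooses $A^{(k+1)}\in\cA$ and a gain with $\|g_k\|\le\frac12$ such that
\begin{equation}\label{eq:alg1}
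V_{A^{(k+1)}}(x-g_k\phi_k^\top x)+\frac c8\,|\phi_k^\top x|\le V_{A^{(k)}}(x)\qquad\text{for all }x\in\R^N.
\end{equation}
It then applies \eqref{eq:form}. Lemma~\ref{lem:step} shows that such a choice always exists. The admissible choices form a compact set, and we take its lexicographically smallest element. The gain does not depend on the outputs, and the state consists of $O(N^3)$ real numbers.

\subsection{Algorithm 2: A Nonlinear Predictor}

For a unit vector $v$, put $W_0(v)=0$ and, for $k\ge1$,
\begin{equation}\label{eq:W}
W_k(v)=\inf\Big\{\|\vartheta_0\|+\sum_{i=1}^{k-1}\|\vartheta_i-\vartheta_{i-1}\|-v^\top\vartheta_{k-1}:\ \phi_i^\top\vartheta_i=y_i\ \text{ for }0\le i<k\Big\}.
\end{equation}
With $v$ uniform on the unit sphere, the prediction is
\begin{equation}\label{eq:alg2}
\hat y_k=-\kappa_N\,\E\big[W_k(v)\sgn(\phi_k^\top v)\big].
\end{equation}
The function $W_k$ is the conjugate work function of Sellke \cite{sellke}. His functional Steiner point would predict $-N\,\E[W_k(v)\,\phi_k^\top v]$. The new ingredient in \eqref{eq:alg2} is the weight $\kappa_N\sgn(\phi_k^\top v)$ in place of $N\phi_k^\top v$.

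\section{The Lower Bound for Regular Estimators}\label{sec:lower}

We describe an estimator by the future cost of a present parameter error, in the spirit of extremal norms for switched systems \cite{barabanov}. The following one-sided notion retains just enough of this description to permit an induction on the dimension.

\begin{definition}
Let $X$ be a Euclidean space and let $a>0$. An \emph{$(a,R)$-family} on $X$ is a nonempty set $\cP$ of sublinear functions with $0\le p(x)\le R\|x\|$ and the following property. For every $p\in\cP$ and every unit $\phi\in X$ there are $p'\in\cP$ and $g\in X$ such that
\begin{equation}\label{eq:family}
p(x)\ge a\,\phi^\top x+p'(x-g\,\phi^\top x)\qquad\text{whenever }\phi^\top x\ge0.
\end{equation}
\end{definition}

Taking $\phi=x/\|x\|$ shows that every member of an $(a,R)$-family satisfies
\begin{equation}\label{eq:floor}
p(x)\ge a\|x\|.
\end{equation}

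\subsection{From Estimators to Families}

\begin{lemma}\label{lem:value}
A regular estimator with amplification $R<\infty$ gives a $(1,R)$-family on $\R^N$.
\end{lemma}

\begin{proof}
Fix finite regressor and parameter sequences, and multiply the parameters by $\varepsilon>0$. As $\varepsilon\to0$, the gains converge to $g_k(\phi_0,\dots,\phi_k;0)$. By \eqref{eq:err}, $e_k/\varepsilon$ converges to the error that these limiting gains make on the original data. They therefore have amplification at most $R$, and we may assume that the gains depend only on the regressors.

For a regressor history $\omega=(\phi_0,\dots,\phi_{j-1})$, define
\[
p_\omega(x)=\sup\sum_{k=j}^K|\phi_k^\top x_k|,\qquad x_j=x,\quad x_{k+1}=(I-g_k\phi_k^\top)x_k,
\]
where the supremum is over all finite continuations $\phi_j,\dots,\phi_K$. The sum is the total error when $\theta_k^*=0$ for $k<j$ and $\theta_k^*=-x$ for $k\ge j$. Hence $p_\omega(x)\le R\|x\|$. As a supremum of seminorms, $p_\omega$ is a seminorm. Let $g(\omega,\phi)$ be the gain used when $\phi$ follows $\omega$. Restricting to continuations that begin with $\phi$ gives
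\begin{equation}\label{eq:bellman}
p_\omega(x)\ge|\phi^\top x|+p_{\omega\phi}\big(x-g(\omega,\phi)\,\phi^\top x\big),
\end{equation}
which implies \eqref{eq:family} with $a=1$.
\end{proof}

\subsection{Removing One Dimension Doubles the Cost}

\begin{lemma}\label{lem:double}
If a space of dimension $n\ge2$ carries an $(a,R)$-family, then one of its hyperplanes carries a $(2a,\sqrt{R^2-a^2})$-family.
\end{lemma}

\begin{proof}
\emph{Step 1: an extremal direction.}
Setting $x=\phi$ in \eqref{eq:family} and using \eqref{eq:floor} gives $a\|\phi-g\|\le R$, so the gains are uniformly bounded. The functions in $\cP$ are $R$-Lipschitz and vanish at $0$. By the Arzel\`a--Ascoli theorem, the closure of $\cP$ under locally uniform convergence is compact. Passing to subsequences in \eqref{eq:family} shows that the closure is again an $(a,R)$-family. We thus assume that $\cP$ is compact, and set
\[
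m=\min\{p(x):p\in\cP,\ \|x\|=1\}\in[a,R].
\]
Fix a unit vector $\xi$ at which the minimum is attained, and let $\cP_0=\{p\in\cP:p(\xi)=m\}$.

\emph{Step 2: a forced gain along $\xi$.}
Let $p\in\cP_0$ and let $\psi$ be a unit vector orthogonal to $\xi$. For $0<\beta<1$, apply \eqref{eq:family} to $\phi_\beta=\sqrt{1-\beta^2}\,\psi+\beta\xi$, obtaining $p_\beta$ and $g_\beta$. At $x=\xi$ this gives
\[
m\ge a\beta+p_\beta(\xi-\beta g_\beta)\ge a\beta+m\|\xi-\beta g_\beta\|\ge a\beta+m(1-\beta\,\xi^\top g_\beta).
\]
Therefore $m\,\xi^\top g_\beta\ge a$, however small $\beta$ is.

Let $(p',g)$ be a subsequential limit as $\beta\to0$. Then \eqref{eq:family} holds for $p,p',g$ and $\phi=\psi$ whenever $\psi^\top x>0$, and by continuity whenever $\psi^\top x\ge0$. Taking $x=\xi$ gives $p'(\xi)\le m$, so $p'\in\cP_0$. Moreover,
\begin{equation}\label{eq:forced}
g=\hat g+\gamma\xi,\qquad \hat g\perp\xi,\qquad m\gamma\ge a.
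\end{equation}

\emph{Step 3: the reduced family.}
For $p\in\cP_0$ and $x\perp\xi$, define
\[
\hat p(x)=\inf_{t\in\R}\big[p(x+t\xi)+mt\big].
\]
Since $p(x+t\xi)\ge m|t|$, the function $\hat p$ is nonnegative. It is sublinear, being a partial infimum of a sublinear function, and
\[
\hat p(x)\le\inf_{t}\Big[R\sqrt{\|x\|^2+t^2}+mt\Big]=\sqrt{R^2-m^2}\,\|x\|\le\sqrt{R^2-a^2}\,\|x\|.
\]
Take $\psi,p',g$ as in Step 2, and let $x\perp\xi$ satisfy $e=\psi^\top x\ge0$. For every $t$, \eqref{eq:family} and \eqref{eq:forced} give
\begin{align*}
p(x+t\xi)+mt&\ge ae+p'\big(x-\hat ge+(t-\gamma e)\xi\big)+m(t-\gamma e)+m\gamma e\\
&\ge2ae+\widehat{p'}(x-\hat ge).
\end{align*}
Taking the infimum over $t$ shows that $\{\hat p:p\in\cP_0\}$ is the required family on $\xi^\perp$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:lower}
Every regular estimator on $\R^N$ has amplification at least
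\[
\sqrt{\frac{4^N-1}{3}}\ \ge\ 2^{N-1}.
\]
\end{theorem}

\begin{proof}
Suppose that the amplification $R$ is finite. Apply Lemma~\ref{lem:value}, and then Lemma~\ref{lem:double} a total of $N-1$ times. We obtain a $(2^{N-1},R')$-family on a line, with $R'^2=R^2-\sum_{i=0}^{N-2}4^i$. By \eqref{eq:floor}, $R'\ge2^{N-1}$. Hence $R^2\ge\sum_{i=0}^{N-1}4^i=(4^N-1)/3$.
\end{proof}

\begin{remark}
The proof uses only parameters that make a single, arbitrarily small jump. Restricting the true parameter to a ball $\|\theta_k^*\|\le\theta_{\max}^*$ therefore does not help. Also, any finite regressor sequence can be continued to a persistently exciting one. Thus no better bound holds uniformly over all levels and periods of persistent excitation.
\end{remark}

\begin{remark}
Regularity cannot be dropped. Run the $N$-competitive chasing algorithm of \cite{sellke} on the hyperplanes $\{\theta:\phi_k^\top\theta=y_k\}$ for which $e_k\ne0$, and put $g_k=(\theta_k-\theta_{k+1})/e_k$ at those times. This estimator has the form \eqref{eq:form} and amplification at most $N$.
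\end{remark}

The forced gain in Step 2 rules out any finite bound for many familiar algorithms.

\begin{proposition}\label{prop:cont}
Let $N\ge2$ and let the gain depend only on the regressors. If the maps $\phi\mapsto g(\omega,\phi)$ are equicontinuous on the unit sphere as $\omega$ ranges over all histories, then the amplification is infinite.
\end{proposition}

\begin{proof}
Suppose that it is finite, and let $m=\inf\{p_\omega(x):\omega,\ \|x\|=1\}\in[1,\infty)$. Given $0<\beta<1$, choose $\omega$ and a unit $\xi$ with $p_\omega(\xi)\le m+\beta/2$. Take a unit $\psi\perp\xi$, and put $\phi_\pm=\sqrt{1-\beta^2}\,\psi\pm\beta\xi$ and $g_\pm=g(\omega,\phi_\pm)$. By \eqref{eq:bellman},
\[
m+\beta/2\ge\beta+m(1\mp\beta\,\xi^\top g_\pm).
\]
Hence $\|g_+-g_-\|\ge1/m$, whereas $\|\phi_+-\phi_-\|=2\beta$. This contradicts equicontinuity.
\end{proof}

\begin{remark}
Proposition~\ref{prop:cont} applies to fixed-gain gradient and projection algorithms. It also applies to Algorithm 2 of \cite{cui}, for every tuning that keeps $\Gamma_k$ positive definite. There $\Gamma_{k-1}$ is bounded and eigenvalue clipping is nonexpansive in the Frobenius norm, so $g_k$ is uniformly Lipschitz in $\phi_k$. The guarantee in \cite{cui} for constant parameters thus cannot be extended to a total prediction error proportional to the total drift.
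\end{remark}

\section{Stability and Tracking Analysis for Algorithm 1}\label{sec:one}

We must show that \eqref{eq:alg1} is always feasible. If it were not, Lemma~\ref{lem:minimax} would supply a distribution of errors for which the current $V_A$ is optimal and no gain makes enough progress. We first study such optimal matrices. Their stationarity conditions resemble those for the position of Lewis \cite{lewis}.

\subsection{Optimal Matrices for a Distribution of Errors}

Fix a probability measure $\mu$ on the unit sphere. Write $\E$ for expectation over $x\sim\mu$, and put $h(v)=\E|v^\top x|$. Choose an orthonormal basis $q_1,\dots,q_N$ by letting $q_j$ minimize $h$ over the unit vectors of $F_j=\{q_1,\dots,q_{j-1}\}^\perp$. Put
\[
s_j=h(q_j),\qquad S_j=s_1+\dots+s_j,\qquad v_j=q_j^\top v.
\]
Then $s_1\le\dots\le s_N$, $s_N>0$, and $h(v)\ge s_j\|v\|$ for $v\in F_j$.

Let $A_j$ minimize $\E\|Ax\|$ over $\cA_j$, and let $w_j$ be the minimum. The orthogonal projection onto $q_1,\dots,q_j$ belongs to $\cA_j$, so $w_j\le S_j$.

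\begin{lemma}\label{lem:H}
If $w_j>0$, then $A_j$ is nonsingular and $H_j=A_j^2\,\E[xx^\top/\|A_jx\|]$ is symmetric positive semidefinite. Set $H_j=0$ if $w_j=0$. For all $v$,
\begin{equation}\label{eq:Hup}
\|H_jv\|\le\min\{h(v),\,S_j\|v\|\}.
\end{equation}
If $s_j>0$, then with $\chi_j=\max_{l\ge j}3^{l-j}S_j/s_l$,
\begin{equation}\label{eq:Hlow}
s_j|v_j|\le\sum_{l<j}s_l|v_l|+65\chi_j^2\sqrt{S_j\,v^\top H_jv}.
\end{equation}
\end{lemma}

\begin{proof}
Write $A,w,H$ for $A_j,w_j,H_j$. The rank of $A$ is at least $j$, so its range contains a unit vector of $F_j$. If $w=0$, then $h$ vanishes on this range, so $s_j=0$ and there is nothing to prove. Assume $w>0$.

\emph{Stationarity.}
We have $\tr A^{1/2}=j-\frac12$, since otherwise $A$ could be scaled down. Suppose $Au=0$ for a unit $u$. For small $t>0$, the matrix
\[
\Big(\frac{j-1/2}{j-1/2+\sqrt t}\Big)^2(A+t\,uu^\top)
\]
belongs to $\cA_j$ and has cost at most $w-2w\sqrt t/(j-\frac12)+O(t)<w$. Hence $A$ is nonsingular.

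Put $C=\E[xx^\top/\|Ax\|]$. Differentiating the cost of $e^{-t\Omega}Ae^{t\Omega}$ gives $\tr(A^2\Omega C)=0$ for every skew-symmetric $\Omega$. Thus $C$ commutes with $A^2$, and hence with $A$. It follows that $H=A^2C$ is positive semidefinite, with trace $w$.

In a common eigenbasis, let $a_1\ge\dots\ge a_N>0$ and $c_1,\dots,c_N$ be the eigenvalues of $A$ and $C$. The derivative of the cost with respect to $\sqrt{a_i}$ is $2a_i^{3/2}c_i$. If $a_i<1$, we may increase $\sqrt{a_i}$ and decrease any other $\sqrt{a_{i'}}$ by the same small amount. Therefore
\begin{equation}\label{eq:kkt}
a_i^{3/2}c_i=\lambda\quad\text{whenever }a_i<1,\qquad\text{where }\lambda=\max_ia_i^{3/2}c_i>0.
\end{equation}
The definition of $C$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\|ACv\|\le h(v),\qquad h(v)^2\le w\,v^\top Cv.
\end{equation}
Since $A\preceq I$ and $\tr H\le S_j$, this proves \eqref{eq:Hup}.

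\emph{A lower bound on $\lambda$.}
Since $\sum_{l\ge j}\sqrt{a_l}\ge\frac12$, some $l\ge j$ has $\sqrt{a_l}\ge2^{j-l-2}$. The span of the first $l$ eigenvectors contains a unit vector $u\in F_l$. By \eqref{eq:kkt} and \eqref{eq:CS},
\[
s_l^2\le h(u)^2\le S_j\lambda a_l^{-3/2}\le64\cdot8^{l-j}S_j\lambda.
\]
Hence $S_j/\lambda\le64\chi_j^2$.

\emph{Proof of \eqref{eq:Hlow}.}
Let $Q=v^\top Hv$. Write $v=v'+v''$, where $v'$ is the orthogonal projection of $v$ onto $\ker(I-A)$. On that space $C=H$, so $h(v')\le\sqrt{S_jQ}$. When $a_i<1$, \eqref{eq:kkt} gives $(a_i^2c_i)^{-1}=a_ic_i/\lambda^2$. The Cauchy--Schwarz inequality in the eigenbasis then yields, for every $l$,
\[
|v_l''|^2\le Q\,q_l^\top ACq_l/\lambda^2\le s_lQ/\lambda^2.
\]
The vector $v'-\sum_{l<j}v'_lq_l$ lies in $F_j$, so $s_j|v'_j|\le h(v')+\sum_{l<j}s_l|v'_l|$. Consequently
\[
s_j|v_j|-\sum_{l<j}s_l|v_l|\le h(v')+\sum_{l\le j}s_l|v''_l|\le\Big(1+\frac{S_j}{\lambda}\Big)\sqrt{S_jQ}.
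\]
As $\chi_j\ge1$, this proves \eqref{eq:Hlow}.
\end{proof}

\begin{lemma}\label{lem:key}
The matrix $H=\sum_j2^{-j}H_j$ satisfies $\|Hu\|\ge2^{-50N}h(u)$ for all $u\in\R^N$.
\end{lemma}

\begin{proof}
We divide the indices into blocks and lose a factor exponential in the length of each block.

\emph{Step 1: blocks.}
Put $L=2^{16}$ and $t_j=L^{-j}s_j$. Call $r\in\{0,\dots,N\}$ a \emph{cut} if $t_i\le t_j$ whenever $i\le r<j$. The number $r_0$ of vanishing $s_j$ is a cut, and so is $N$. Consider consecutive cuts $r_0\le r<r'$, and set
\[
n=r'-r,\qquad\tau=\min_{j>r}t_j>0,\qquad\ell=(L/2)^r\tau.
\]
The minimum is attained in the block $(r,r']$. Let $T$ be the maximum of $t_j$ on this block. Every level $\eta\in[\tau,T)$ lies in an interval $[t_{p+1},t_p)$ with $r<p<r'$. Otherwise all terms of the block that are at most $\eta$ would precede all the others, giving a further cut. Since $t_p/t_{p+1}\le L$, we obtain
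\begin{equation}\label{eq:range}
T\le L^{n-1}\tau.
\end{equation}
We also record that
\begin{equation}\label{eq:interp}
\frac{s_i}{s_j}\le\min\Big\{1,\ \frac{L^{i-j}t_i}{\tau}\Big\}\le\Big(\frac{L^{i-j}t_i}{\tau}\Big)^{\gamma}\qquad(r<i\le j,\ \ 0\le\gamma\le1).
\end{equation}
For $j\le r$ we have $S_j\le2L^j\tau$. For $j>r$ it follows that $S_j\le(j-r+1)s_j\le2^{j-r}s_j$.

\emph{Step 2: a lower bound on $F_{r+1}$.}
Let $v\in F_{r+1}$ be a unit vector, and put $\varepsilon=65\sqrt{v^\top Hv/\ell}$. For $j>r$, \eqref{eq:interp} with $\gamma=1/8$ gives $\chi_j\le2^{j-r}(t_j/\tau)^{1/8}$. Substitute this, the bound on $S_j$, and $H_j\preceq2^jH$ into \eqref{eq:Hlow}. Using $2^r\ell/s_j=L^{r-j}\tau/t_j$, we get
\[
s_j|v_j|\le\sum_{r<l<j}s_l|v_l|+\varepsilon\,32^{r-j}(\tau/t_j)^{1/4}s_j.
\]
Solving this recursion and applying \eqref{eq:interp} with $\gamma=1/4$ gives
\[
|v_j|\le\varepsilon\sum_{r<l\le j}2^{j-l}\,32^{r-l}(\tau/t_l)^{1/4}\frac{s_l}{s_j}\le\varepsilon\sum_{r<l\le j}8^{l-j}\,32^{r-l}.
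\]
Hence $1\le\sum_j|v_j|\le\varepsilon\cdot\frac87\cdot\frac1{31}\le\varepsilon/27$. Thus $v^\top Hv\ge\ell/6$, and
\begin{equation}\label{eq:blocklow}
\|Hv\|\ge\ell\|v\|/6\qquad\text{for all }v\in F_{r+1}.
\end{equation}

\emph{Step 3: passing through the blocks.}
For $l\in(r,r']$, \eqref{eq:range} gives $2^{-r}s_l\le L^{2n-1}\ell$. By \eqref{eq:Hup},
\[
\|Hq_l\|\le\sum_{j\le r}2^{-j}S_j+2^{-r}s_l\le(4+L^{2n-1})\ell\le L^{2n}\ell.
\]
Put $b_r=\|Hu\|+\sum_{l\le r}|u_l|\,\|Hq_l\|$. Applying \eqref{eq:blocklow} to $\sum_{l>r}u_lq_l$ shows that $|u_l|\le6b_r/\ell$ for $l>r$. Therefore
\[
b_{r'}\le(1+6nL^{2n})b_r\le L^{3n}b_r,\qquad\sum_{r<l\le r'}s_l|u_l|\le2^NL^{3n}b_r.
\]
By \eqref{eq:Hup}, $b_{r_0}=\|Hu\|$. Summing over the blocks,
\[
h(u)\le\sum_ls_l|u_l|\le N2^NL^{3N}\|Hu\|\le2^{50N}\|Hu\|.\qedhere
\]
\end{proof}

\subsection{Feasibility of the Update and the Error Bound}

\begin{lemma}\label{lem:step}
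For every $A\in\cA$ and every unit $\phi$ there are $B\in\cA$ and $g$ with $\|g\|\le\frac12$ such that
\[
V_B(x-g\phi^\top x)+\frac c8|\phi^\top x|\le V_A(x)\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$.

\emph{Step 1: a direction of decrease.}
On the compact convex set $\{(B,g,\varepsilon):B\in\cA,\ \|g\|\le\varepsilon\le1\}$, consider the convex functions
\[
F(B,g,\varepsilon;x)=\sum_j2^{-j}\|B_jx-A_jg\,\phi^\top x\|-V_A(x)+\varepsilon\big(c|\phi^\top x|-\delta\big),\qquad\|x\|=1.
\]
We claim that $\max_xF<0$ at some point. Otherwise Lemma~\ref{lem:minimax} gives a measure $\mu$ with $\E F\ge0$ everywhere. Taking $g=0$ and $\varepsilon=0$ shows that each $A_j$ minimizes $\E\|B_jx\|$ over $B_j\in\cA_j$. By Lemma~\ref{lem:key} there is a unit vector $u$ with $u^\top H\phi\ge c\,h(\phi)$. Take $g=\varepsilon u$, and choose $B$ as follows.

If $w_j>0$, take $B_j=A_j$. Since $A_j$ is nonsingular,
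\begin{equation}\label{eq:first}
\E\|B_jx-\varepsilon A_ju\,\phi^\top x\|=w_j-\varepsilon\,u^\top H_j\phi+O(\varepsilon^2).
\end{equation}
If $w_j=0$, then $\mu$ is supported on $\ker A_j$. Let $\phi'$ be the projection of $\phi$ onto $\ker A_j$, and let $u'$ be the projection of $u$ onto its orthogonal complement. Put $\Omega=\phi'u'^\top-u'\phi'^\top$ and $B_j=e^{\varepsilon\Omega}A_je^{-\varepsilon\Omega}$. For unit $x\in\ker A_j$ we have $B_jx=\varepsilon A_ju\,\phi^\top x+O(\varepsilon^2)$, so \eqref{eq:first} holds again, with $H_j=0$.

Summing \eqref{eq:first} gives $\E F\le-\delta\varepsilon+O(\varepsilon^2)$. This is negative for small $\varepsilon$, a contradiction that proves the claim.

\emph{Step 2: small steps.}
By continuity, we may take a point with $\max_xF<0$ and $\varepsilon>0$. Move from $(A,0,0)$, where $F=0$, a fraction $t$ of the way to that point. By convexity, $\max_xF$ is then at most a fixed negative multiple of $t$. Replacing $A_jg$ by $B_jg$ in $F$ changes it by only $O(t^2)$. Hence, for every $A\in\cA$, there are arbitrarily small $\varepsilon>0$ for which some $B\in\cA$ and $\|g\|\le\varepsilon$ satisfy
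\begin{equation}\label{eq:small}
V_B(x-g\phi^\top x)+c\varepsilon|\phi^\top x|\le V_A(x)+\delta\varepsilon\|x\|\qquad\text{for all }x.
\end{equation}

\emph{Step 3: composing the steps.}
Consider the set of $\tau\in[0,\frac14]$ for which there are $B\in\cA$ and a vector $G$ with $\|G\|\le2\tau$ and
\[
V_B(x-G\phi^\top x)+\frac{c\tau}{2}|\phi^\top x|\le V_A(x)+2\delta\tau\|x\|\qquad\text{for all }x.
\]
This set contains $0$ and is closed by compactness. Suppose that its maximum $\tau$ is less than $\frac14$. Apply \eqref{eq:small}, with $B$ in place of $A$ and $\varepsilon\le\frac14-\tau$, to $x'=x-G\phi^\top x$. Since $\|G\|\le\frac12$, we have $|\phi^\top x'|\ge\frac12|\phi^\top x|$ and $\|x'\|\le2\|x\|$. Also,
\[
x'-g\phi^\top x'=x-G'\phi^\top x,\qquad G'=G+(1-\phi^\top G)g,\qquad\|G'\|\le2(\tau+\varepsilon).
\]
Thus $\tau+\varepsilon$ belongs to the set, a contradiction. The maximum is therefore $\frac14$. Letting $\delta\to0$ and using compactness once more proves the lemma.
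\end{proof}

\begin{theorem}\label{th:upper}
Algorithm 1 is well defined and regular, and its amplification is at most $2^{50N+3}$. Consequently, the best amplification of a regular estimator is $2^{\Theta(N)}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:step} shows that the algorithm is well defined. Let $V_k=V_{A^{(k)}}(\tilde\theta_k)$, so that $V_0\le\|\theta_0^*\|$. By \eqref{eq:err} and \eqref{eq:alg1},
\[
V_{k+1}\le V_k-\frac c8|e_k|+\|\Delta\theta_{k+1}^*\|.
\]
We may take $\Delta\theta_{K+1}^*=0$, as it does not affect $e_0,\dots,e_K$. Summing gives $\sum_{k\le K}|e_k|\le(8/c)D_K$. The last assertion follows from Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}
Algorithm 1 serves to show that the best regular amplification is finite and only singly exponential. We have not optimized the exponent, and we do not claim that \eqref{eq:alg1} can be solved efficiently.
\end{remark}

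\section{Tracking Analysis for Algorithm 2}\label{sec:two}

The proof combines the telescoping argument of \cite{sellke} with a reflection across the current hyperplane. Such reflections are used in \cite{argue} to prove that a Steiner point is feasible.

\begin{theorem}\label{th:opt}
Algorithm 2 has amplification at most $\kappa_N\le\sqrt{\pi N/2}$. Every predictor has amplification at least $\sqrt N$.
\end{theorem}

\begin{proof}
Since $\|v\|=1$, appending a point to a path cannot decrease the objective in \eqref{eq:W}. The true parameters form a feasible path. Hence
\begin{equation}\label{eq:mono}
0=W_0\le W_1\le\dots\le W_{K+1},\qquad\E W_{K+1}(v)\le\E[D_K-v^\top\theta_K^*]=D_K.
\end{equation}
Let $v'=v-2(\phi_k^\top v)\phi_k$. Every feasible path for $W_{k+1}$ ends on the hyperplane $\phi_k^\top\vartheta=y_k$, so
\begin{equation}\label{eq:reflect}
W_{k+1}(v')=W_{k+1}(v)+2y_k\,\phi_k^\top v.
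\end{equation}
The reflection preserves the uniform measure and reverses the sign of $\phi_k^\top v$. Multiplying \eqref{eq:reflect} by $\sgn(\phi_k^\top v)$ and averaging gives
\[
y_k=-\kappa_N\,\E\big[W_{k+1}(v)\sgn(\phi_k^\top v)\big].
\]
Comparing with \eqref{eq:alg2}, we find $|e_k|\le\kappa_N\,\E[W_{k+1}(v)-W_k(v)]$. The upper bound now follows from \eqref{eq:mono} and \eqref{eq:kappa}.

For the lower bound we use the hypercube example of \cite{friedman}. Present the $N$ coordinate vectors in turn, and choose $y_k=\pm1$ so that $|\hat y_k-y_k|\ge1$. These data come from a constant parameter of norm $\sqrt N$, and the total error is at least $N$.
\end{proof}

\begin{remark}
Algorithm 2 stores all the data, but the integral in \eqref{eq:alg2} can be avoided. Draw one $v$ with density $\kappa_N|\phi_k^\top v|$ relative to the uniform measure, and predict
\[
\frac{W_k(v')-W_k(v)}{2\phi_k^\top v}.
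\]
This takes two second-order cone programs. By \eqref{eq:reflect}, the expected absolute error is again at most $\kappa_N\E[W_{k+1}-W_k]$. The bound of Theorem~\ref{th:opt} thus holds in expectation for every fixed data sequence.
\end{remark}

\section{The Planar Case and Numerical Values}\label{sec:plane}

For $N=2$, an explicit gain attains the bound of Theorem~\ref{th:lower}. Like the line-chasing rules in \cite{friedman,bienkowski}, it projects onto the new line and then moves along that line.

\begin{proposition}
The best amplification of a regular estimator on $\R^2$ is exactly $\sqrt5$.
\end{proposition}

\begin{proof}
For a unit vector $q$ with unit normal $q^\perp$, let
\[
Z_q=\{v:\|v\|\le\sqrt5,\ |v^\top q^\perp|\le1\},\qquad p_q(x)=\max_{v\in Z_q}v^\top x\le\sqrt5\,\|x\|.
\]
Let $q$ be the previous regressor, chosen arbitrarily at time $0$, and let $\phi$ be the current one. After changing the signs of $q$ and $q^\perp$ if necessary, write $\phi=q\cos\alpha+q^\perp\sin\alpha$ with $0\le\alpha\le\pi/2$. Put $\phi^\perp=-q\sin\alpha+q^\perp\cos\alpha$, and use the gain
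\[
g=\phi+\gamma\phi^\perp,\qquad\gamma=1-\tan(\alpha/2)\in[0,1].
\]
The vector $x-g\phi^\top x$ is parallel to $\phi^\perp$, so
\[
|\phi^\top x|+p_\phi(x-g\phi^\top x)=\max_\pm|v_\pm^\top x|,\qquad v_\pm=\phi^\perp+(\pm1-\gamma)\phi.
\]
We have $\|v_\pm\|^2\le5$, $v_+^\top q^\perp=1$ and $v_-^\top q^\perp=1-2\sin\alpha$. Thus $v_\pm\in Z_q$, and the displayed quantity is at most $p_q(x)$. Summing as in Theorem~\ref{th:upper} gives amplification at most $\sqrt5$. Theorem~\ref{th:lower} gives the reverse inequality.
\end{proof}

Table~\ref{tab} evaluates the bounds of Theorems~\ref{th:lower} and~\ref{th:opt}.

\begin{table}[!htb]
\centering
\begin{tabular}{lcccc}
\toprule
$N$ & 2 & 4 & 10 & 20\\
\midrule
Every regular estimator, at least & 2.23 & 9.21 & 591 & 605{,}395\\
Algorithm 2, at most & 1.58 & 2.36 & 3.87 & 5.54\\
Every predictor, at least & 1.41 & 2 & 3.16 & 4.47\\
\bottomrule
\end{tabular}
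\caption{Worst-case total prediction error per unit of parameter drift.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:conc}

A time-varying learning rate can make the total prediction error proportional to the total drift without any excitation. The best constant for a regular estimator is $2^{\Theta(N)}$, whereas the best constant over all predictors is $\Theta(\sqrt N)$. No rule that computes the learning rate from the regressors can close this gap.

Several questions remain. The base of the exponential is not determined, and we do not know whether Theorem~\ref{th:lower} is exact for $N\ge3$. Its proof allows arbitrary regressors and gives no bound on the length of the sequences that realize it, so structured regressors and short horizons may behave better. Finally, the theorem does not cover estimators that keep moving when the current error is zero, such as those using momentum or regressor extension \cite{aranovskiy}. We do not know whether such an estimator can be linear in the outputs and have amplification polynomial in $N$.

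\end{document}
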